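\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Optimal Nonlinear Acceleration with a Finite Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized nonlinear acceleration (RNA), Anderson acceleration and L-BFGS keep a short window of vectors, and use it to adapt to the spectrum of the problem. We determine how much adaptation a window allows when gradients carry a small relative error $\eta$. For every window $m$ and condition number $\kappa$, we construct a quadratic in dimension $m\,\mathrm{polylog}(\kappa/\eta)$ on which no method that combines $m$ stored vectors, whatever its coefficients, improves the exponent of the Chebyshev rate by even one percent. When $\eta$ is a small power of $1/\kappa$, enlarging the window by a polylogarithmic factor lowers the complexity from $\sqrt\kappa$ to $m\,\mathrm{polylog}(\kappa)$. The lower bound also holds with exact gradients, on smooth and nearly quadratic functions, for methods that never return to a visited point. These include L-BFGS and nonlinear conjugate gradient with exact line search. A combination of RNA and Nesterov steps matches the bound on general strongly convex functions. Up to logarithmic factors, a window of $m$ vectors removes the $m$ largest eigenvalues from the condition number, and no more.
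\end{abstract}

\section{Introduction}

First-order methods have two costs, the number of gradients they evaluate and the number of vectors they keep. Let $f$ be $L$-smooth and $\mu$-strongly convex on $\R^d$, with minimizer $x^*$, minimum $f^*$ and condition number $\kappa=L/\mu\ge2$. When $f$ is quadratic, the Chebyshev iteration \cite{GV} keeps two vectors and guarantees
\begin{equation}\label{eq:cheb}
f(x_N)-f^*\le 4q^{2N}\big(f(x_0)-f^*\big),\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
Nesterov's method \cite{Nes} extends the resulting $O(\sqrt\kappa\log(1/\epsilon))$ complexity to non-quadratic functions. This is optimal in high dimension \cite{NY}. However, both methods fix their coefficients in advance, so they cannot take advantage of an easier problem.

Adaptive coefficients can do much better. On a quadratic whose Hessian has eigenvalues $L_1\ge L_2\ge\dots\ge\mu$, conjugate gradient (CG) terminates in $d$ steps, and it halves the error in
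\begin{equation}\label{eq:cg}
O\Big(\min_{k\ge0}\ k+\sqrt{L_{k+1}/\mu}\Big)
\end{equation}
steps \cite{AL}, while keeping three vectors. Anderson acceleration \cite{And}, L-BFGS \cite{LN} and RNA \cite{SdB} aim at the same behavior beyond quadratics. Scieur, Oyallon, d'Aspremont and Bach \cite{SOdB} made RNA work online and with momentum. They proved a Krylov rate for linear iterations when all iterates are kept, and they treated noise and nonlinearity as perturbations of a linear iteration. Their experiments, as is usual in practice, keep only ten iterates.

The example of CG suggests that discarding old vectors costs nothing if the coefficients are well chosen. But its short recurrence relies on exact orthogonality, which small perturbations destroy. This could be a defect of one algorithm, to be cured by a better regularization, or a limit on all of them. We therefore ask:
\begin{enumerate}
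\item Can any rule for combining a short window of vectors beat \eqref{eq:cheb} on all low-dimensional problems, once the iteration is slightly perturbed?
\item What is the best possible complexity, as a function of the window and of the spectrum?
\end{enumerate}

\paragraph{Contributions.} We answer both questions for all methods that form linear combinations of stored vectors.
\begin{itemize}
\item With relative gradient errors of size $\eta$, no method with window $m$ improves the exponent in \eqref{eq:cheb} by a fixed factor $1+\theta$, already in dimension $O_\theta(m\log^3(\kappa/\eta))$ (Theorem~\ref{thm:main}). The bound holds at every iteration, however large compared with the dimension.
\item Nonlinearity alone has the same effect on methods that do not return to earlier points (Theorem~\ref{thm:nonlin}). This covers safeguarded RNA, and L-BFGS and nonlinear CG with exact line search.
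\item We give a matching algorithm for convex functions whose Hessians are bounded by an unknown matrix with eigenvalues at most $L_1,L_2,\dots$ (Theorem~\ref{thm:upper}). It needs no continuity modulus for the Hessian.
\item Consequently, the optimal complexity with window $m$ is \eqref{eq:cg} with the minimum restricted to $k\le m$, up to logarithmic factors in the count and in $m$ (Theorem~\ref{thm:trade}).
\end{itemize}

\subsection{Related work}

The closest results concern finite precision. Greenbaum \cite{Gre} showed that a perturbed run of CG behaves like an exact run on a larger matrix, whose eigenvalues lie in small intervals around the true ones. Proposition~\ref{prop:sim} is a converse to this idea: every such larger problem can be imposed on every method with a short window. Musco, Musco and Sidford \cite{MMS} found $O(\log\kappa\log(1/\eta))$ small intervals on which polynomial approximation of $1/x$ needs degree $\kappa^{c}$, with $c\ge1/5$. This limits what Greenbaum's analysis can prove about the Lanczos method. Proposition~\ref{prop:comb} follows their idea of placing intervals at every scale, and reaches the exponent $1/2$ with the sharp constant. It is also classical that CG can converge only linearly after a wrong start \cite{CW}.

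The usual $\sqrt\kappa$ lower bounds \cite{NY} need a dimension at least of order $\sqrt\kappa$. They hold in low dimension for methods whose coefficients do not depend on $f$ \cite{ASS}, a restriction that excludes nonlinear acceleration. For Anderson's particular coefficients, windowed rates are studied in \cite{GLZ,LZ} and the effect of perturbations in \cite{BTd}.

Another line of work counts bits of memory in nonsmooth optimization \cite{WS,MSSV}. The result nearest in spirit to ours is Blanchard's \cite{Bla}, that gradient descent is Pareto-optimal for feasibility problems. That model and ours are incomparable. We allow unlimited scalar memory and full knowledge of the quadratic, but only linear operations on vectors.

As for upper bounds, Liu et al.\ \cite{Liu} obtain spectrum-dependent rates for quadratics and for functions with a Lipschitz Hessian. Kelner et al.\ \cite{Kel} do so for sums of non-interacting functions. The earlier techniques used by our algorithm are credited in Section~\ref{sec:upper}.

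\section{Algorithms with a Finite Window}

We translate the problem so that $x_0=0$. At step $t$, an algorithm queries a point $x_t$ and receives a gradient estimate $g_t$.

\begin{definition}\label{def:window}
An algorithm has \emph{window} $m$ if it maintains subspaces $V_t\subset\R^d$, with $V_0=\{0\}$, such that
\begin{equation}\label{eq:window}
\dim V_t\le m,\qquad x_t\in V_t,\qquad V_{t+1}\subset V_t+\spn(g_t).
\end{equation}
Its output after $N$ oracle calls is $x_N$.
\end{definition}

Here $V_t$ is the span of the stored vectors. Nothing is assumed about the coefficients, and a stored vector may be a summary of the whole past. Online RNA, Anderson acceleration and L-BFGS with $s$ stored pairs have window $2s+O(1)$. Nesterov's method and nonlinear CG have window $O(1)$. More generally, consider any update of the stored vectors that commutes with orthogonal maps. Its output is fixed by the reflection in the span of its inputs, so it satisfies \eqref{eq:window}.

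\paragraph{Perturbed oracle.} An oracle has \emph{relative error} $\eta$ if each answer $(\tilde f,g)$ at a point $x$ satisfies
\begin{equation}\label{eq:oracle}
\|g-\nabla f(x)\|\le\eta\|\nabla f(x)\|,\qquad |\tilde f-f(x)|\le\eta\,(f(x)-f^*).
\end{equation}
The errors are otherwise arbitrary, as in the perturbed iterations of \cite{SOdB}, and may change from call to call. They vanish at the optimum, so they do not limit the attainable accuracy. Our lower bounds use exact function values.

\paragraph{Notation.} We write $\cP_N$ for the real polynomials $P$ of degree at most $N$ with $P(0)=1$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Lower Bound for Perturbed Linear Iterations}

The proof has two parts. We first show that a finite window cannot distinguish a multiple eigenvalue from a short interval of spectrum. We then show that a few short intervals are as hard as all of $[\mu,L]$.

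\subsection{Reusing Forgotten Directions}

Say that a probability measure $\nu$ on $[\mu,L]$ has $p$ \emph{clusters of width} $\eta$ if it is carried by disjoint Borel sets $I_j\subset[(1-\eta)a_j,a_j]$, $j=1,\dots,p$, with $a_j\in[\mu,L]$.

\begin{proposition}\label{prop:sim}
Let $\nu$ have $p$ clusters of width $\eta<1$, and let $d=(m+2)p$. Let $H$ be the $d\times d$ diagonal matrix with each $a_j$ repeated $m+2$ times. There is a point $x^*$ such that the following holds for $Q(x)=\frac12(x-x^*)^TH(x-x^*)$. The queries of any algorithm with window $m$ can be answered online by $g_t=\nabla Q(x_t)+e_t$, with
\begin{equation}\label{eq:err}
\|e_t\|\le\eta\|\nabla Q(x_t)\|,\qquad e_t\perp V_t,
\end{equation}
in such a way that, for every $t$,
\[
Q(x_t)\ge(1-\eta)\,Q(x_0)\inf_{P\in\cP_t}\int P^2\,d\nu .
\]
\end{proposition}

\begin{proof}
We simulate a problem in $L^2(\nu)$. Its Hessian $A$ is multiplication by the variable $a$, and its solution is $u^*(a)=a^{-1/2}$. Its Krylov spaces are $K_t=\spn(Au^*,\dots,A^tu^*)$, with $K_0=\{0\}$.

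Write $x^{(j)}\in\R^{m+2}$ for the $j$th block of $x\in\R^d$. Call a linear map $\Phi$ from a subspace $S\subset L^2(\nu)$ to $\R^d$ \emph{faithful} if
\[
\|(\Phi u)^{(j)}\|=\|\mathbf 1_{I_j}u\|\qquad\text{for all }u\in S\text{ and all }j .
\]
Such a map is injective. If $\dim S\le m+1$, it extends faithfully to $S+\spn(w)$ for any $w$. Indeed, $\mathbf 1_{I_j}u\mapsto(\Phi u)^{(j)}$ is a well-defined isometry from $\mathbf 1_{I_j}S$ into $\R^{m+2}$. It extends to an isometry on $\mathbf 1_{I_j}(S+\spn(w))$, because this space has dimension at most $m+2$.

We maintain a subspace $U_t\subset K_t$ and a faithful map $\Phi_t$ on $U_t+\spn(u^*)$ such that
\[
\Phi_tU_t=V_t,\qquad \Phi_tu^*=x^* .
\]
To start, take $U_0=\{0\}$ and any faithful $\Phi_0$. This defines $x^*$, independently of the algorithm.

Given a query $x_t\in V_t$, we have $x_t-x^*=\Phi_tu$ for some $u\in U_t-u^*$. Thus $u=-Pu^*$ for some $P\in\cP_t$, and $Au\in K_{t+1}$. Extend $\Phi_t$ to a faithful map $\Phi$ whose domain contains $Au$, and put $e=\Phi Au-\nabla Q(x_t)$. Since $\nabla Q(x_t)^{(j)}=a_j(\Phi u)^{(j)}$,
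\[
\|e^{(j)}\|=\|\mathbf 1_{I_j}(A-a_j)u\|\le\eta a_j\|\mathbf 1_{I_j}u\|=\eta\|\nabla Q(x_t)^{(j)}\| .
\]
Let $e_t$ be the projection of $e$ onto $V_t^\perp$. Then \eqref{eq:err} holds. Moreover $g_t-\Phi Au\in V_t$, so
\[
V_{t+1}\subset V_t+\spn(g_t)=\Phi\big(U_t+\spn(Au)\big).
\]
Let $U_{t+1}$ be the preimage of $V_{t+1}$, and let $\Phi_{t+1}$ be the restriction of $\Phi$ to $U_{t+1}+\spn(u^*)$. This completes the induction. Finally,
\[
2Q(x_t)=\sum_j\int_{I_j}\frac{a_j}{a}P(a)^2\,d\nu\ge\int P^2d\nu,
\qquad
2Q(x_0)=\sum_j\int_{I_j}\frac{a_j}{a}\,d\nu\le\frac1{1-\eta}.\qedhere
\]
\end{proof}

The restriction at the end of each step is where the window matters. A direction that the algorithm has discarded becomes free, and is used again to represent a new Krylov vector.

\subsection{The Chebyshev Problem on a Few Clusters}

\begin{proposition}\label{prop:comb}
Let $\theta\in(0,1]$ and $\eta\in(0,\frac12]$. There is a probability measure $\nu$ on $[\mu,L]$, without atoms, that has
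\[
p\le C\theta^{-1}\log\kappa\,\log^2\frac{\kappa}{\eta\theta}
\]
clusters of width $\eta$ and satisfies $\int P^2d\nu\ge q^{2(1+\theta)N}$ for all $N$ and all $P\in\cP_N$.
\end{proposition}

We start from the harmonic measure of $[\mu,L]$ seen from $0$, which satisfies the inequality with $\theta=0$. We tilt it slightly to create a surplus in its logarithmic potential. This surplus pays for concentrating the measure on short intervals.

\begin{proof}
Scale so that $\mu=1$, and put $\gamma=\log(1/q)$.

\emph{Step 1: reduction to one root.} Write $P(a)=\prod_i(1-w_ia)$ with $w_i\in\mathbb C$. By Jensen's inequality, $\int P^2d\nu\ge\exp(2\int\log|P|\,d\nu)$. For $a\in[1,\kappa]$, the factor $|1-wa|=a|a^{-1}-w|$ does not increase when $w$ is projected onto $[1/\kappa,1]$. So it suffices to prove
\begin{equation}\label{eq:pot}
\int\log|1-a/z|\,d\nu(a)\ge-(1+\theta)\gamma\qquad\text{for all }z\in[1,\kappa].
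\end{equation}
Parametrize $[1,\kappa]$ by $a(t)=\kappa(1+t)/(\kappa+t)$, $t\in[0,\infty]$. Then
\[
1-\frac{a(t)}{a(\tau)}=\frac{\tau-t}{1+\tau}\cdot\frac{\kappa-1}{\kappa+t},
\]
where the first fraction equals $1$ for $\tau=\infty$. We take for $\nu$ the law of $a(t')$, where $t'>0$ is a random variable. Inequality \eqref{eq:pot} follows if
\begin{align}
\E\log|\tau-t'|&\ge\log(1+\tau)\qquad\text{for all }\tau\ge0,\label{eq:i}\\
\E\log\frac{\kappa+t'}{\kappa-1}&\le(1+\theta)\gamma.\label{eq:ii}
\end{align}

\emph{Step 2: a measure with a surplus.} Let $\beta=\theta/(20\log(2\kappa))$ and $\alpha=\frac12-\beta$. Let $t=e^s$, where $s$ has the even probability density
\[
\frac{\sin\pi\alpha}{2\pi(\cosh\alpha s+\cos\pi\alpha)}\ \le\ \varphi(s):=\frac1{\cosh\alpha s}.
\]
This is Lamperti's law \cite{Lam}. Stieltjes inversion shows that $\E\,(w+t)^{-1}=w^{\alpha-1}/(1+w^\alpha)$ on $\mathbb C\setminus(-\infty,0]$. Integrating, and comparing both sides at infinity, gives
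\begin{equation}\label{eq:lamperti}
\E\log(w+t)=\alpha^{-1}\log(1+w^\alpha).
\end{equation}
Take real parts and let $w$ tend vertically to $-\tau$, where $\tau=e^\sigma$. We obtain
\begin{equation}\label{eq:surplus}
\E\log|\tau-t|=\frac1{2\alpha}\log(1+\tau^{2\alpha})+\frac1{2\alpha}\log\big(1+\varphi(\sigma)\cos\pi\alpha\big)
\ge\log(1+\tau)+\beta\varphi(\sigma).
\end{equation}
The inequality uses $2\alpha\le1$, $\cos\pi\alpha\ge2\beta$, and $\log(1+x)\ge x/2$ on $[0,1]$.

\emph{Step 3: concentration.} Let
\[
h=\frac{c_0\theta}{\log\kappa\,\log(\kappa/(\eta\theta))},\qquad \xi=\min(h,\eta),
\]
where $c_0$ is a small absolute constant. Map each cell $((j-1)h,jh]$, $j\in\mathbb Z$, affinely onto its right end $(jh-\xi,jh]$. Let $s'$ be the image of $s$, and let $t'=e^{s'}$. Then $s\le s'\le s+h$.

For $\tau=0$, \eqref{eq:i} holds since $\E s'\ge\E s=0$. For $\tau=e^\sigma$, write
\[
\log|e^\sigma-e^s|=\max(\sigma,s)-K(s-\sigma),\qquad K(u)=-\log(1-e^{-|u|})\ge0 .
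\]
Replacing $s$ by $s'$ can only increase the first term. To control the second, put $u=s-\sigma$ and use $\varphi(\sigma+u)\le\varphi(\sigma)e^{|u|/2}$.
\begin{itemize}
\item If $|u|\ge2h$, then $|K(s'-\sigma)-K(u)|\le h/(e^{|u|-h}-1)$. The expectation of this over the region is at most $C\varphi(\sigma)h\log(1/h)$.
\item The region $|u|<2h$ meets at most five cells. On the image of each, $s'$ has density at most $C\varphi(\sigma)h/\xi$. The integral of $K$ over any interval of length $\xi$ is at most $C\xi\log(1/\xi)$. So the region contributes at most $C\varphi(\sigma)h\log(1/\xi)$ to $\E K(s'-\sigma)$.
\end{itemize}
Hence $\E K(s'-\sigma)\le\E K(s-\sigma)+C\varphi(\sigma)h\log(1/\xi)$. For $c_0$ small enough we have $Ch\log(1/\xi)\le\beta$, and \eqref{eq:surplus} gives \eqref{eq:i}.

For \eqref{eq:ii}, we apply \eqref{eq:lamperti} at $w=\kappa$, and use twice that $\log(1+bx)\le b\log(1+x)$ for $b\ge1$, $x\ge0$:
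\[
\E\log\frac{\kappa+t'}{\kappa-1}
\le\log\frac\kappa{\kappa-1}+\frac{e^h}{\alpha}\log(1+\kappa^{-\alpha})
\le\frac{e^h\kappa^\beta}{1-2\beta}\Big(\log\frac\kappa{\kappa-1}+2\log(1+\kappa^{-1/2})\Big).
\]
The last bracket equals $\gamma$. With $h\le\theta/10$, the factor in front is at most $e^{\theta/3}\le1+\theta$.

\emph{Step 4: counting clusters.} The derivative of $\log a(e^s)$ lies in $[0,1]$, so each cell gives one cluster of width $\eta$. All values $t'\le\eta$ fit in a single cluster, and so do all values $t'\ge\kappa/\eta$. Thus $p\le h^{-1}\log(\kappa/\eta^2)+4$, which gives the stated bound.
\end{proof}

\subsection{Optimal Rate with a Short Window}

\begin{theorem}\label{thm:main}
Let $m\ge1$, $\theta\in(0,1]$ and $\eta\in(0,\frac12]$. There is a quadratic $f$ with spectrum in $[\mu,L]$, in dimension
\begin{equation}\label{eq:dim}
d\le C\theta^{-1}m\,\log\kappa\,\log^2\frac{\kappa}{\eta\theta},
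\end{equation}
with the following property. For every algorithm with window $m$, some oracle with relative error $\eta$ forces
\begin{equation}\label{eq:lower}
f(x_N)-f^*\ge(1-\eta)\,q^{2(1+\theta)N}\big(f(x_0)-f^*\big)
\end{equation}
for all $N\ge0$. The coefficients of the algorithm may be random and may depend on $f$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:sim} to the measure of Proposition~\ref{prop:comb}.
\end{proof}

The error level enters \eqref{eq:dim} only through its logarithm. With a fixed window and $\eta=\kappa^{-100}$, for instance, halving the error takes $\Omega(\sqrt\kappa)$ steps in dimension $O(\log^3\kappa)$. Exact CG solves the same problem in $O(\log^3\kappa)$ steps. No choice of regularization, mixing parameter or restart rule avoids this loss.

\section{Lower Bound for Nonlinear Perturbations}

We now make the oracle exact, and produce the errors $e_t$ from a small nonlinearity. We also give the algorithm free line searches and subspace searches. At step $t$ it may explore a set $S_t\subset V_t$, on which it reads the values of $f$ and the derivatives of $f$ along $V_t$. It then picks $x_t\in S_t$ and receives $\nabla f(x_t)$. Without a search, $S_t=\{x_t\}$.

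Call step $t$ a \emph{$\rho$-return} if $\dist(x_t,S_s)<\rho\|x_t-x^*\|$ for some $s<t$.

\begin{theorem}\label{thm:nonlin}
Let $\rho,\zeta\in(0,\frac12]$. Let $Q$, with Hessian $H$, be the quadratic of Theorem~\ref{thm:main} for $\eta=c\zeta\rho/\kappa$. For every deterministic algorithm with window $m$ and every $N$, there is a $C^\infty$ function $f$ with the same minimizer as $Q$ and
\begin{equation}\label{eq:near}
\|\nabla^2f(x)-H\|\le\zeta\mu\qquad\text{for all }x,
\end{equation}
on which the algorithm, given exact answers, either makes a $\rho$-return by step $N$ or satisfies \eqref{eq:lower}.
\end{theorem}

\begin{proof}
Fix a smooth function $\chi$ on $\R$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. We build $f$ during the run. At step $t$, we answer the search using the function $Q+\sum_{s<t}b_s$. If step $t$ is a return, we stop. Otherwise we answer with the vector $g_t=\nabla Q(x_t)+e_t$ of Proposition~\ref{prop:sim}, and define
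\[
b_t(x)=\ip{e_t}{x-x_t}\,\chi\big(\|x-x_t\|^2/r_t^2\big),\qquad r_t=\tfrac\rho4\|x_t-x^*\| .
\]
Here $r_t>0$ because $Q(x_t)>0$. We stop after step $N$ at the latest, and let $f=Q+\sum_tb_t$.

The supports of the $b_t$ avoid $x^*$. They are also disjoint, because for $s<t$
\[
r_s+r_t\le\tfrac\rho2\|x_t-x^*\|+\tfrac\rho4\|x_t-x_s\|<\|x_t-x_s\| .
\]
Since $\|\nabla^2b_t\|\le C\|e_t\|/r_t\le4C\eta L/\rho$, our choice of $\eta$ gives \eqref{eq:near}. So $f$ is strongly convex, with minimizer $x^*$ and minimum $0$. Disjointness also gives $f(x_t)=Q(x_t)$ and $\nabla f(x_t)=g_t$.

It remains to check that the searches agree with $f$. The term $b_t$ vanishes on $V_t$, because $x_t\in V_t$ and $e_t\perp V_t$. For $t'>t$, the term $b_{t'}$ vanishes near $S_t$, because step $t'$ is not a return. The run we have built is therefore the run of the algorithm on $f$. If it has no return, Propositions~\ref{prop:sim} and~\ref{prop:comb} give \eqref{eq:lower}.
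\end{proof}

Descent methods never return, even if their guaranteed progress is very small.

\begin{corollary}\label{cor:descent}
Let $\sigma\in(0,1)$. Suppose that, on all functions satisfying \eqref{eq:near}, the point $x_t$ minimizes $f$ over $S_t$ and $f(x_t)-f^*\le(1-\sigma)(f(x_{t-1})-f^*)$. Then, with $\rho=\sigma/(13\kappa)$, the function of Theorem~\ref{thm:nonlin} satisfies \eqref{eq:lower}.
\end{corollary}

\begin{proof}
Let $\Delta=f(x_t)-f^*$. A return requires $x_t\ne x^*$, so assume $\Delta>0$. For $y\in S_s$ with $s<t$, we have $f(y)\ge f(x_s)\ge f(x_t)+\sigma\Delta$. On the other hand, $\frac\mu2I\preceq\nabla^2f\preceq2LI$. So $\|y-x_t\|<\rho\|x_t-x^*\|$ would give
\[
f(y)-f(x_t)\le3L\rho\|x_t-x^*\|^2\le12\kappa\rho\Delta<\sigma\Delta .\qedhere
\]
\end{proof}

Consider online RNA with the safeguard that keeps the better of the extrapolated point and the gradient step. It satisfies the hypothesis with $\sigma=1/(4\kappa)$. So does minimization over any stored subspace that contains the gradient step. For fixed $\theta$ and $\zeta$, the dimension is then $O(m\log^3\kappa)$.

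For L-BFGS with the usual initial scaling, each of the $O(m)$ updates multiplies the bound on the inverse Hessian estimate by $O(\kappa)$, and adds $O(L)$ to the bound on the Hessian estimate. Exact line search therefore gives $\sigma=\kappa^{-O(m)}$, and the dimension is $O(m^3\log^3\kappa)$. Polak--Ribi\`ere CG with exact line search is the case of one stored pair.

\section{Combining RNA and Nesterov Steps in a Finite Window}\label{sec:upper}

We now show that a window of about $k$ vectors does remove $k$ eigenvalues, for functions that need not be close to quadratic. The outer loop is an accelerated proximal point method \cite{Gul,LMH}. Its parameter is chosen so that each subproblem is solved in short epochs, after which the memory is cleared.

An epoch uses serious and null steps, as in bundle methods, with the coupling of accelerated level methods \cite{Lan}. Its second sequence is the center of an ellipsoid, which we describe first.

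\subsection{Regularized Centers}

Fix a point $\bar x$ and $\lambda>0$. Given points $z_1,\dots,z_t$ and a matrix $R=[h_1,\dots,h_t]$, let $J_t$ be the value of
\begin{equation}\label{eq:center}
\begin{array}{ll}
\text{minimize}& J(z,\Sigma)=\lambda\|z-\bar x\|^2+\tr(\lambda\Sigma-I)-\log\det(\lambda\Sigma)\\[2pt]
\text{subject to}& (h_i^T\Sigma h_i)^{1/2}\le\ip{h_i}{z_i-z},\quad i=1,\dots,t,
\end{array}
\end{equation}
over $z\in\R^d$ and $\Sigma\succ0$. The problem is convex in $(z,\Sigma^{1/2})$, and the minimum is attained when it is feasible. We have $J_0=0$ and $J(z,\Sigma)\ge\lambda\|z-\bar x\|^2$. The optimal $z-\bar x$ is a combination of the $h_i$, whose coefficients depend only on inner products of the data.

This objective comes from confidence-weighted learning \cite{CDP}. Part (a) below adapts the volume argument of the inscribed ellipsoid method \cite{TKE}. For a matrix $X$ with $d$ rows, write $\cL(X)=\log\det(I+XX^T/\lambda)$.

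\begin{proposition}\label{prop:center}
\emph{(a)} If $z_{t+1}$ is the optimal $z$ in \eqref{eq:center} and $h_{t+1}\ne0$, then $J_{t+1}\ge J_t+\frac15$.

\emph{(b)} If $\ip{h_i}{z_i-w}\ge1$ for all $i\le t$, then $J_t\le\lambda\|w-\bar x\|^2+\cL(R)$.
\end{proposition}

\begin{proof}
For (b), take $z=w$ and $\Sigma=(\lambda I+RR^T)^{-1}$. Then $h_i^T\Sigma h_i\le1$ and $\lambda\Sigma\preceq I$.

For (a), let $(z+b,\Sigma)$ be optimal for $t$ constraints, and let $(z-b,\Sigma')$ be feasible for $t+1$ constraints. The new constraint and the Cauchy--Schwarz inequality give $b^T(\Sigma')^{-1}b\ge\frac14$. Write $\Sigma=SS^T$ and $\Sigma'=S\Gamma^2S^T$, where $\Gamma$ is diagonal with smallest entry $\tau>0$. For $i\le t$, the slack $s_i=\ip{h_i}{z_i-z}$ satisfies
\[
s_i-\ip{h_i}{b}\ge\|S^Th_i\|,\qquad s_i+\ip{h_i}{b}\ge\|\Gamma S^Th_i\| .
\]
Adding these inequalities shows that $(z,\Sigma_1)$ satisfies the first $t$ constraints, and multiplying them shows that $(z,\Sigma_2)$ does, where
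\[
\Sigma_1=\tfrac14S(I+\Gamma)^2S^T,\qquad \Sigma_2=S\Gamma S^T+bb^T .
\]
We have $\Gamma\preceq\frac14(I+\Gamma)^2\preceq\frac12(I+\Gamma^2)$. So for both new pairs, $\|z-\bar x\|^2+\tr\Sigma_j$ is at most the average of the same quantity over the two original pairs. Their log-determinants exceed the average by at least $\log\frac{(1+\tau)^2}{4\tau}$ and $\log(1+\frac\tau4)$ respectively. The second bound uses $\Gamma^{-1}\succeq\tau\Gamma^{-2}$. One of the two gains is at least $\log\frac98$, according as $\tau\le\frac12$ or $\tau\ge\frac12$. Hence
\[
J_t\le\tfrac12\big(J_t+J(z-b,\Sigma')\big)-\log\tfrac98,
\]
and $2\log\frac98>\frac15$.
\end{proof}

\subsection{One Epoch}

Algorithm~1 is written for a normalized function $F$, with oracle answers $(\tilde F(u),g(u))$. The answer at the current point is stored. The first trial step follows the RNA residual in difference form: $\lambda M^{-1}g=g-Wc$, where $c$ minimizes $\|g-Wc\|^2+\lambda\|c\|^2$.

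\begin{center}
\fbox{\parbox{0.94\linewidth}{
\textbf{Algorithm 1: one epoch of RNA with momentum}\\[3pt]
\textbf{Data:} starting point $\bar x$, integer $D\ge1$, condition number $\kappa$.\\
\textbf{Parameters:} $n=600D$, $\delta=1/n$, $\lambda=4D$, and the ball $\mathcal B$ of radius $8\sqrt\kappa$ around $\bar x$.\\[3pt]
Set $x=\bar x$, with $W$ and $R$ empty. Repeat $3n$ times, writing $g=g(x)$:
\begin{enumerate}
\item Let $M=\lambda I+WW^T$ and $y=x-3\delta\,M^{-1}g/(g^TM^{-1}g)$.
\item Let $z$ solve \eqref{eq:center} and $y'=x+(z-x)/(n+1)$.
\item If $y$ or $y'$ is undefined or outside $\mathcal B$, stop. Otherwise query both.
\item \emph{Serious step.} If $\min(\tilde F(y),\tilde F(y'))\le\tilde F(x)-\delta$, move $x$ to the better point.
\item \emph{Null step.} Otherwise, for $u\in\{y,y'\}$ let
\[
e(u)=\max\{0,\ \tilde F(x)-\tilde F(u)+\ip{g(u)}{u-x}\},\qquad \pi(u)=\delta/(\delta+e(u)).
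\]
Append $\pi(y)(g(y)-g)$ to $W$. Append $\pi(y')g(y')$ to $R$, with the point $z$.
\end{enumerate}
Return $x$.
}}
\end{center}

\begin{proposition}\label{prop:epoch}
Let $F\in C^2$ satisfy $I\preceq\nabla^2F\preceq B\preceq2\kappa I$, where $B$ has at most $k$ eigenvalues above $2D^2$ and $D\ge k\log\kappa$. Suppose that, on $\mathcal B$, value errors are at most $\delta/4$ and gradient errors are at most $\delta/(32\sqrt\kappa)$. If $F(\bar x)-F^*\le5$, then Algorithm~1 returns $x$ with $F(x)-F^*\le4$.
\end{proposition}

\begin{proof}
A serious step lowers $F$ by at least $\delta/2$, so $F(x)$ never increases. Suppose that $F(x)-F^*>4$ throughout. Then there are fewer than $2n$ serious steps. We show that there are fewer than $n$ null steps and no early stop, which is a contradiction. Let $w$ be the minimizer of $F$, so that $\|x-w\|^2\le10$ at all times.

\emph{Step 1: one null step.} Let $u\in\{y,y'\}$. The expression inside $e(u)$ is within $\delta$ of the Bregman divergence $F(x)-F(u)+\ip{\nabla F(u)}{u-x}\ge0$. So this divergence is at most $e(u)+\delta$, and the failed descent test gives
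\begin{equation}\label{eq:fail}
\ip{g(u)}{u-x}>e(u)-2\delta .
\end{equation}
By cocoercivity, the divergence is at least $\frac12\|\nabla F(u)-\nabla F(x)\|^2_{B^{-1}}$. Hence $v(u)=\pi(u)(g(u)-g)$ satisfies
\begin{equation}\label{eq:small}
\|v(u)\|_{B^{-1}}\le\sqrt{2\delta}+\delta/16\le2\sqrt\delta .
\end{equation}
Since $\ip{g}{y-x}=-3\delta$, inequality \eqref{eq:fail} gives $\ip{v(y)}{y-x}>\delta$. Also $\|y-x\|_M^2=9\delta^2/\|g\|_{M^{-1}}^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lev}
\|g\|^2_{M^{-1}}\le9\|v(y)\|^2_{M^{-1}} .
\end{equation}
Since $z-y'=n(y'-x)$, inequality \eqref{eq:fail} also gives $\ip{g(y')}{z-y'}>ne(y')-2$. Convexity gives $\ip{g(y')}{y'-w}\ge F(x)-F^*-2\delta\ge3$. The sum exceeds $n(e(y')+\delta)$, so the new column $h$ of $R$ satisfies
\begin{equation}\label{eq:cut}
\ip{h}{z-w}>1 .
\end{equation}

\emph{Step 2: counting null steps.} Consider the state after $t\le n$ null steps. Let $W'$ and $G$ collect the vectors $v(y')$ and $g$ of these steps. Let $B'$ be $B$ with all eigenvalues below $2D^2$ raised to $2D^2$. By \eqref{eq:small}, $\tr(W^T(B')^{-1}W)\le4$. Therefore
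\[
\cL(W)\le\log\det\Big(\frac{B'}{2D^2}+\frac{WW^T}\lambda\Big)\le k\log\kappa+\frac{2D^2}{\lambda}\cdot4\le3D,
\]
and likewise $\cL(W')\le3D$. Let $M_i$ be the matrix $M$ used at the $i$th null step, and let $v_i,g_i$ be the columns of $W,G$. The determinant lemma gives $\cL(W)=\sum_i\log(1+\|v_i\|^2_{M_i^{-1}})$. Hadamard's inequality, $M_i\preceq\lambda I+WW^T$ and \eqref{eq:lev} then give
\[
\cL(G)\le\cL([W,G])\le\cL(W)+\sum_i\log\big(1+\|g_i\|^2_{M_i^{-1}}\big)\le10\,\cL(W).
\]
Each column of $R$ equals $\pi(y')g+v(y')$, so $RR^T\preceq2GG^T+2W'W'^T$. The map $X\mapsto\log\det(I+X)$ is increasing and subadditive on positive semidefinite matrices. Thus $\cL(R)\le2\cL(G)+2\cL(W')\le66D$. Proposition~\ref{prop:center} and \eqref{eq:cut} yield
\[
t/5\le J_t\le10\lambda+66D=106D .
\]
So $t\le530D$, and $t$ never reaches $n$.

\emph{Step 3: no early stop.} The last bound shows that \eqref{eq:center} is feasible and that $\|z-\bar x\|\le6$. As $\|x-\bar x\|\le7$, we get $y'\in\mathcal B$. Next, $F(x)-F^*>4$ gives $\|g\|\ge2$, and \eqref{eq:small} gives $\|M\|\le\lambda+8\kappa$. Hence $\|y-x\|^2\le9\delta^2\|M\|/(\lambda\|g\|^2)\le\kappa$, and $y\in\mathcal B$.
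\end{proof}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:upper}
Let $f\in C^2$ satisfy $\mu I\preceq\nabla^2f\preceq H\preceq LI$, where $H$ has at most $k$ eigenvalues above $\ell\in[\mu,L]$. Let the oracle have relative error $\eta\le c\kappa^{-6}$, and let $\epsilon\in(0,1)$. A deterministic algorithm with window $C(1+k\log\kappa)$, given $\mu,L,k,\ell$ but not $H$, finds $x$ with $f(x)-f^*\le\epsilon(f(x_0)-f^*)$ in at most
\[
C\big(k\log\kappa+\sqrt{\ell/\mu}\big)\log\kappa\,\log(\kappa/\epsilon)
\]
oracle calls.
\end{theorem}

\begin{proof}
Let $D=1+\lceil k\log\kappa\rceil$. We may assume $D\le\sqrt\kappa$, since otherwise we replace $(k,\ell)$ by $(0,L)$. Set
\[
\omega=\max(\mu,\ell/D^2),\qquad T=\big\lceil12\sqrt{\omega/\mu}\,\big\rceil,\qquad F_y(x)=f(x)+\tfrac\omega2\|x-y\|^2 .
\]
Let $\prox(y)$ minimize $F_y$. The Moreau envelope $f_\omega(y)=\min F_y$ is $\omega$-smooth and $\frac\mu2$-strongly convex, with minimizer $x^*$. Its gradient step of length $1/\omega$ maps $y$ to $\prox(y)$.

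\emph{Outer loop.} Given $u_0=y_0$ with $\|u_0-x^*\|\le r$, we compute for $i=1,\dots,T$ points satisfying
\begin{equation}\label{eq:outer}
\|u_i-\prox(y_{i-1})\|\le\frac r{T(T+1)},\qquad y_i=u_i+\frac{i-1}{i+2}(u_i-u_{i-1}).
\end{equation}
This is Nesterov's method on $f_\omega$ with inexact gradients. By \cite[Proposition~2]{SLB},
\[
f_\omega(u_i)-f^*\le\frac{2\omega}{(i+1)^2}\Big(\|u_0-x^*\|+2\sum_{j\le i}j\,\|u_j-\prox(y_{j-1})\|\Big)^2\le\frac{8\omega r^2}{(i+1)^2}.
\]
Thus $\|u_i-x^*\|^2\le32\omega r^2/(\mu(i+1)^2)$. In particular $\|y_i-x^*\|\le C\sqrt\kappa\,r$ and $\|u_T-x^*\|\le r/2$. We restart from $u_T$ with $r/2$ in place of $r$. Starting from $r=2\|g_0\|/\mu$, which lies between $\|x_0-x^*\|$ and $4\kappa\|x_0-x^*\|$, we need $O(\log(\kappa/\epsilon))$ such rounds.

\emph{Inner loop.} Fix $y=y_{i-1}$. For any $\Delta>0$, the function $u\mapsto F_y(\sqrt{\Delta/\omega}\,u)/\Delta$ meets the curvature assumptions of Proposition~\ref{prop:epoch}, with $B=I+H/\omega$. So an epoch improves a bound $5\Delta$ on $F_y-\min F_y$ to $4\Delta$. At the starting point $y$, this gap is at most $f(y)-f^*\le CL\kappa r^2$. A gap of $cLr^2/\kappa^2$ ensures \eqref{eq:outer}. Hence $O(\log\kappa)$ epochs suffice, all with
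\[
cLr^2/\kappa^2\le\Delta\le CL\kappa r^2 .
\]
In the original variables, the balls $\mathcal B$ lie within distance $C\kappa^{3/2}r$ of $x^*$. By \eqref{eq:oracle}, the rescaled value errors are at most $C\eta\kappa^5$, and the rescaled gradient errors are at most $C\eta\kappa^{5/2}$. Since $\delta\ge c/\sqrt\kappa$, these are admissible when $\eta\le c\kappa^{-6}$.

\emph{Cost.} A round uses $O(TD\log\kappa)$ calls, and $TD=O(D+\sqrt{\ell/\mu})$. Every vector formed during an epoch is a combination of its $O(D)$ gradient answers and of $O(1)$ vectors kept between epochs. The window is therefore $O(D)$.
\end{proof}

Take $k=d$ and $\ell=\mu$, and note that a window never exceeds the dimension. For $\eta=c\kappa^{-6}$, the error on the instance of Theorem~\ref{thm:main} is then halved in $m\,\mathrm{polylog}(\kappa)$ calls, with window $m\,\mathrm{polylog}(\kappa)$. With window $m$, it takes $\Omega(\sqrt\kappa)$ calls.

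\section{The Trade-off Between Window and Complexity}

Fix a sequence $L=L_1\ge L_2\ge\dots\ge\mu$. Consider all functions $f\in C^2$, in all dimensions, such that $\mu I\preceq\nabla^2f\preceq H$ for some matrix $H$ whose $k$th largest eigenvalue is at most $L_k$ for each $k$. Regularized logistic regression is an example, with $H$ equal to $\mu I$ plus a quarter of the second moment matrix of the data.

Let $N(m)$ be the least number of calls after which some algorithm with window $m$ halves $f-f^*$, for every such function and every oracle with relative error $\eta$. Define
\[
\mathcal T(j)=\min_{0\le k\le j}\ k+\sqrt{L_{k+1}/\mu}.
\]

\begin{theorem}\label{thm:trade}
Let $0<\eta\le c\kappa^{-6}$ and $\Lambda=\log(1/\eta)$. For all $m\ge C$,
\[
c\,\mathcal T(Cm\Lambda^3)\ \le\ N(m)\ \le\ C\Lambda^3\,\mathcal T(cm/\Lambda).
\]
The lower bound already holds for quadratics.
\end{theorem}

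\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, with $\ell=L_{k+1}$ and the best $k\le cm/\Lambda$.

For the lower bound, let $j=\lfloor Cm\Lambda^3\rfloor$, which exceeds the dimension \eqref{eq:dim} for $\theta=1$ and any condition number up to $\kappa$. Since $N(m)\ge1$, cases where the condition number below is less than $2$ are trivial.

Suppose first that $\sqrt{L_{j+1}/\mu}\ge j$. The quadratic of Theorem~\ref{thm:main} for the interval $[\mu,L_{j+1}]$ belongs to the class. So $N(m)\ge c\sqrt{L_{j+1}/\mu}\ge c\,\mathcal T(j)/2$.

Otherwise, let $k\le j$ be the least index with $\sqrt{L_{k+1}/\mu}<k$. Then $k\ge2$ and $\mathcal T(j)\le2k$. With $n=k-1$, we have $L_n\ge n^2\mu$. Take the measure of Proposition~\ref{prop:comb} on $[\mu,n^2\mu]$, and let $\nu_n$ be its $n$-point Gauss quadrature. This rule integrates $P^2$ exactly when $\deg P<n$. Consider the quadratic on $L^2(\nu_n)\simeq\R^n$ whose Hessian is multiplication by $a$ and whose minimizer is $a^{-1/2}$. It belongs to the class. With exact gradients, its relative error after $N$ calls is $\int P^2d\nu_n$ for some $P\in\cP_N$. By Proposition~\ref{prop:comb}, this exceeds $\frac12$ for $N<cn$. Hence $N(m)\ge cn\ge c\,\mathcal T(j)/4$.
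\end{proof}

\paragraph{Polynomial decay.} Let $L_k=\mu+(L-\mu)k^{-a}$ with $a>0$ fixed, and let $\eta=c\kappa^{-6}$. Up to powers of $\log\kappa$, the theorem gives
\[
N(m)\asymp\max\Big\{\frac{\sqrt\kappa}{m^{a/2}},\ \kappa^{1/(a+2)}\Big\}.
\]
A fixed window leaves Nesterov's exponent $1/2$ unchanged. The exponent $1/(a+2)$ of exact CG is reached only when the window is about as large as the number of steps that CG needs to halve the error.

\paragraph{Scope.} The lower bounds are worst-case statements, and their constants have not been optimized. They do not cover purely random errors, or methods that act on individual coordinates, for example by sketching the stored vectors. We also leave open the case of an exact oracle when the algorithm may return arbitrarily close to earlier points, as it does when it takes very fine finite differences.

\end{document}
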